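# A Short Proof of Stability and Quadratic Termination for Bass's Rank Two Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the five properties that Bass established for his rank two minimization algorithm. If the initial matrix is positive definite and the steps of a cycle are linearly independent, then every update that passes the algorithm's curvature test is positive definite. For a strictly convex quadratic in $N$ variables, the test is then always passed, and the $N$th matrix is the inverse Hessian. These statements, and the necessity of independence, follow from one elementary lemma, which is proved in full.

**Introduction.** The Davidon-Fletcher-Powell method [2] relies on exact line searches for its finite termination on quadratics. Bass [1] showed how to keep both termination and positive definiteness with arbitrary linearly independent steps. His main theorem is the list of Properties (1)–(5) in [1]. Its proof takes three lemmas with ten parts in all, and treats the two halves of the update by separate chains of inductions.

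We know of no later proof of the whole theorem, but a shorter one can be assembled from the literature. The textbook termination theorem for the rank one update [3, Theorem 6.1] is not enough, since it assumes nonzero denominators. One can instead show that the error of that update stays semidefinite, loses one unit of rank per step, and has nested null spaces, as in Ye, Lin, Zhang and Chang [4, Lemmas 1, 3 and 8]. The same reasoning handles the other half of Bass's update. Definiteness of the sum follows by intersecting two null spaces, as in Ansari-Önnestam and Forsgren [5, Lemma A.1]. Property (5) then calls for a conjugacy argument and a factorization.

In this paper the factorization comes first. We write a matrix as a sum of $N$ rank one terms, chosen by counting linear equations, in such a way that each update just deletes one term. The separate arguments about semidefiniteness, rank, null spaces and conjugacy are then unnecessary.

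The ingredients are old. The recursion in our lemma is Wedderburn's rank reduction [6], whose connection with conjugate bases and Cholesky factorization is developed by Chu, Funderlic and Golub [7]; see also [8, Theorem 20.12]. That the rank one error obeys this recursion appears, for example, in [4, Eq. (3.5)]. Bass himself uses rank one expansions and remarks that his lemmas are forms of Gram-Schmidt orthogonalization. Powell [9] studies the BFGS update through the columns of a factor. Our contribution is the arrangement of the proof.

**Statement of the Problem.** Let $f$ be a differentiable function of a real $N$-vector $x$, with gradient $g(x)$. A prime denotes transposition, and p.d.s.m. stands for positive definite symmetric matrix. We call $f$ *quadratic* if

$$f(x)=\tfrac12x'Gx+b'x+e,\qquad G\text{ a p.d.s.m.}\tag{1}$$

The algorithm maintains an estimate $H$ of the inverse Hessian, and two things are asked of it. *Stability* means that $H$ stays positive definite, so that $-Hg(x)$ points downhill whenever $g(x)\ne0$. *Quadratic termination* means that, for quadratic $f$, we have $H=G^{-1}$ after $N$ steps. Then $x-Hg(x)$ is the minimizer $-G^{-1}b$.

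**A Rank One Decomposition Adapted to Given Vectors.** The following lemma will serve for both halves of the update.

LEMMA. *Let $M_0$ be an $N\times N$ p.d.s.m. and let $p_1,\dots,p_n$ be vectors, $n\le N$. For $k=1,\dots,n$, put*

$$m_k=p_k'M_{k-1}p_k,\qquad M_k=M_{k-1}-M_{k-1}p_kp_k'M_{k-1}/m_k,\tag{2}$$

*stopping if $m_k=0$. All $n$ updates can be made if and only if $p_1,\dots,p_n$ are linearly independent. In that case there are a basis $z_1,\dots,z_N$ and nonzero numbers $t_1,\dots,t_n$ such that*

$$z_i'M_0^{-1}z_j=\delta_{ij}\quad(\text{all }i,j),\qquad z_i'p_j=0\quad(j<i,\ j\le n),\tag{3}$$

$$M_{k-1}p_k=t_kz_k,\qquad m_k=t_k^2,\qquad M_k=\sum_{i=k+1}^Nz_iz_i'\quad(1\le k\le n).\tag{4}$$

*Proof.* Whether or not the $p_j$ are independent, choose $z_N,z_{N-1},\dots,z_1$ in that order. Take $z_i\ne0$ orthogonal to the $p_j$ with $j<i$ and to the $M_0^{-1}z_j$ with $j>i$. This is possible because these are at most $N-1$ vectors. Scale $z_i$ so that $z_i'M_0^{-1}z_i=1$. Then (3) holds. The square matrix $Z=[z_1,\dots,z_N]$ satisfies $Z'M_0^{-1}Z=I$, so it is nonsingular and $M_0=ZZ'=\sum_iz_iz_i'$.

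Put $t_k=z_k'p_k$, and suppose that $M_{k-1}=\sum_{i\ge k}z_iz_i'$. By (3), only the term $i=k$ survives multiplication by $p_k$. Hence $M_{k-1}p_k=t_kz_k$ and $m_k=t_k^2$. The $k$th update is therefore possible exactly when $t_k\ne0$, and it then subtracts $z_kz_k'$. This gives (4) by induction.

Finally, $Z'[p_1,\dots,p_n]$ is zero below its diagonal, and its diagonal is $t_1,\dots,t_n$. So the $p_k$ are independent exactly when no $t_k$ is zero. ∎

**The Algorithm.** A cycle of Bass's algorithm starts from a point $x_0$ and a p.d.s.m. $H_0$.

Step (0) Set $A_0=0$, $B_0=H_0$ and $k=1$.

Step (1) Choose a step $d_k$ and compute

$$x_k=x_{k-1}+d_k,\qquad y_k=g(x_k)-g(x_{k-1}),$$

$$s_k=d_k-A_{k-1}y_k,\qquad a_k=s_k'y_k.$$

If $a_k\le0$, the curvature test fails; go to Step (3).

Step (2) Compute

$$A_k=A_{k-1}+\frac{s_ks_k'}{a_k},\qquad B_k=B_{k-1}-\frac{B_{k-1}s_ks_k'B_{k-1}}{s_k'B_{k-1}s_k},\qquad H_k=A_k+B_k.$$

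If $k<N$, increase $k$ by one and return to Step (1).

Step (3) Begin a new cycle from the latest point and the latest matrix $H$.

**Properties of the Algorithm.** Fix steps $d_1,\dots,d_n$, $n\le N$, and let $C$ denote the condition that they are linearly independent. Once the steps are given, $s_k$, $a_k$ and $A_k$ do not involve the $B_k$. A matrix is *defined* if no zero denominator is met in computing it. The properties are numbered as in [1], and Bass's statements are the case $n=N$.

Property (1) *Let $a_1,\dots,a_n>0$. Then $s_1,\dots,s_n$ are linearly independent if and only if $C$ holds.*

*Proof.* We have $d_k=s_k+\sum_{i<k}(s_i'y_k/a_i)s_i$, a triangular relation with unit diagonal. ∎

Property (2) *Let $a_1,\dots,a_n>0$. Then $B_1,\dots,B_n$ are defined if and only if $C$ holds. In that case there is a basis $z_1,\dots,z_N$, with $z_i's_j=0$ for $j<i$, such that $B_k=\sum_{i>k}z_iz_i'$. In particular, $B_N=0$ if $n=N$.*

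*Proof.* Apply the Lemma with $M_0=H_0$ and $p_k=s_k$, and use Property (1). ∎

Property (3) *Let $f$ be quadratic.*

(a) *The numbers $a_1,\dots,a_n$ are all defined and positive if and only if $C$ holds. In that case $s_i'Gs_j=a_i\delta_{ij}$.*

(b) *For $n=N$, the matrix $H_N$ is defined and equal to $G^{-1}$ if and only if $C$ holds.*

*Proof.* Put $M_k=G^{-1}-A_k$. Since $d_k=G^{-1}y_k$, we have $s_k=M_{k-1}y_k$. The update of $A_k$ is therefore the recursion (2), with $M_0=G^{-1}$, $p_k=y_k$ and $m_k=a_k$. The $y_k$ are independent exactly when $C$ holds.

If $C$ fails, the Lemma shows that some $a_k$ is zero, so $H_n$ is not defined. If $C$ holds, write $c_1,\dots,c_N$ for the basis given by the Lemma. Then $s_k=t_kc_k$, $a_k=t_k^2>0$ and $c_i'Gc_j=\delta_{ij}$, which proves (a). For $n=N$ we also get $M_N=0$, that is, $A_N=G^{-1}$. Since $B_N=0$ by Property (2), this proves (b). ∎

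Property (4) *Let $a_1,\dots,a_n>0$. Then $H_1,\dots,H_n$ are all defined and positive definite if and only if $C$ holds.*

*Proof.* By Property (2), they are defined exactly when $C$ holds, and then

$$H_k=\sum_{i=1}^k\frac{s_is_i'}{a_i}+\sum_{i=k+1}^Nz_iz_i'.\tag{5}$$

The families $s_1,\dots,s_k$ and $z_{k+1},\dots,z_N$ are each independent and are orthogonal to one another, so together they form a basis. Thus $H_k=J_kJ_k'$ with the nonsingular matrix

$$J_k=[\,s_1/\sqrt{a_1},\ \dots,\ s_k/\sqrt{a_k},\ z_{k+1},\ \dots,\ z_N\,].\qquad∎$$

Property (5) *Let $f$ be quadratic and let $C$ hold. Then each $H_k$, $k\le n$, meets Bass's second criterion for a good estimate of $G^{-1}$:*

$$H_k=\sum_{i=1}^k\frac{s_is_i'}{s_i'Gs_i}+\sum_{i=k+1}^Nz_iz_i',$$

*where $s_1,\dots,s_k$ are $G$-orthogonal and $s_1,\dots,s_k,z_{k+1},\dots,z_N$ are linearly independent.*

*Proof.* Substitute Property (3a) in (5). The independence was shown just after (5). ∎

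This completes the proof of the theorem. When $C$ fails, we have regarded an update with zero denominator as undefined, as Bass does in proving Property (4). For Property (2) he appeals to a lemma in which such an update is skipped. The conclusion is the same under that convention: after a skip, $B_N$ differs from the nonsingular $H_0$ by fewer than $N$ rank one terms, so $B_N\ne0$.

**Choice of Step.** The basis $z_1,\dots,z_N$ is chosen with hindsight, and the algorithm never computes it. Since the properties hold for every list of steps, they hold in particular when $d_k$ is chosen using $H_{k-1}$. They place no restriction on the lengths of the steps beyond $C$.

Independence is also compatible with descent. If $g(x_{k-1})\ne0$, the downhill directions fill an open half-space, which cannot lie in the proper subspace spanned by $d_1,\dots,d_{k-1}$.

**Case when $a_k\le0$.** Suppose that the accepted steps of each cycle are independent. Whether a cycle ends after $N$ updates or at a failed test, it passes on a p.d.s.m., by Property (4) with $n$ the number of updates made. If none was made, it passes on $H_0$. Stability therefore holds through all cycles, for any differentiable $f$.

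The test cannot be relaxed. The derivation of (5) uses only $C$ and $a_i\ne0$, and it shows that $H_k$ is congruent to $\operatorname{diag}(1/a_1,\dots,1/a_k,1,\dots,1)$. An update made with $a_k<0$ would thus always destroy positive definiteness.

**An Example.** Let $f$ be quadratic and let $d_1,\dots,d_N$ be the coordinate vectors. Then $Z=[z_1,\dots,z_N]$ is a lower triangular factor of $H_0$, and $J_N$ is an upper triangular factor of $G^{-1}$. The cycle overwrites the first with the second, one column at a time. For instance, if

$$H_0=\begin{pmatrix}1&1\\1&5\end{pmatrix},\qquad G=\begin{pmatrix}1&1\\1&2\end{pmatrix},$$

then $s_1=(1,0)'$, $s_2=(-1,1)'$ and $a_1=a_2=1$. The factors of $H_0$, $H_1$ and $H_2=G^{-1}$ are

$$Z=\begin{pmatrix}1&0\\1&2\end{pmatrix},\qquad J_1=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad J_2=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$

**Conclusions.** With independent steps, each accepted update of Bass's algorithm exchanges one column of a square factor of $H$. Stability holds because the columns remain a basis. For quadratic $f$, termination holds because the incoming columns are those of a factor of $G^{-1}$. Beyond matrix algebra, the proof needs only two facts: $N-1$ homogeneous linear equations in $N$ unknowns have a nonzero solution, and a triangular matrix is nonsingular exactly when its diagonal has no zero.

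**Appendix (The Semidefinite Case).** Bass also considers functions (1) in which $G$ is only positive semidefinite [1, Appendix II]. The same Lemma gives his termination result for them.

COROLLARY. *Let $f$ have the form (1), with $G$ symmetric and positive semidefinite of rank $r$, and suppose that $f$ has a minimizer $\hat x$. Let $a_1,\dots,a_k>0$, where $0\le k\le N$. Then $k\le r$. If $k<N$, a step giving $a_{k+1}\ne0$ exists if and only if $k<r$, and any such step gives $a_{k+1}>0$. If $k=r$, then $GA_rG=G$, and $x-A_rg(x)$ minimizes $f$ for every $x$.*

*Proof.* Let $W$ be the symmetric positive semidefinite square root of $G$. Put $M_j=I-WA_jW$ and $p_j=Wd_j$. Then $Ws_j=M_{j-1}p_j$ and $a_j=p_j'M_{j-1}p_j$, so the $M_j$ obey (2) with $M_0=I$.

By the Lemma, the $a_j$ are nonzero, and then positive, exactly as long as the $p_j$ are independent. Each $p_j$ can be any vector in the $r$-dimensional range of $W$. This proves the assertions about $k$ and $a_{k+1}$.

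If $k=r$, then $p_1,\dots,p_r$ span that range, and $M_r$ annihilates them by (3) and (4). Hence $0=WM_rW=G-GA_rG$. Since $g(x)=G(x-\hat x)$,

$$g\bigl(x-A_rg(x)\bigr)=(G-GA_rG)(x-\hat x)=0,$$

and a stationary point of the convex function $f$ is a minimizer. ∎

---

1. R. BASS, "A rank two algorithm for unconstrained minimization," *Math. Comp.*, v. 26, 1972, pp. 129–143.

2. R. FLETCHER & M. J. D. POWELL, "A rapidly convergent descent method for minimization," *Comput. J.*, v. 6, 1963, pp. 163–168.

3. J. NOCEDAL & S. J. WRIGHT, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

4. H. YE, D. LIN, Z. ZHANG & X. CHANG, *Explicit Superlinear Convergence Rates of the SR1 Algorithm*, arXiv:2105.07162.

5. A. ANSARI-ÖNNESTAM & A. FORSGREN, *Finite Newton-Step Generation via Subspace Quasi-Newton Methods for Quadratic Problems*, arXiv:2407.03072.

6. J. H. M. WEDDERBURN, *Lectures on Matrices*, Amer. Math. Soc. Colloq. Publ., v. 17, New York, 1934.

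7. M. T. CHU, R. E. FUNDERLIC & G. H. GOLUB, "A rank-one reduction formula and its applications to matrix factorizations," *SIAM Rev.*, v. 37, 1995, pp. 512–530.

8. J. LU, *Numerical Matrix Decomposition*, arXiv:2107.02579.

9. M. J. D. POWELL, "Updating conjugate directions by the BFGS formula," *Math. Programming*, v. 38, 1987, pp. 29–46.
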